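\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,top=1.2in,bottom=1.2in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\avg}{avg}
\title{\Large Three Particles Can Destabilise the Coordinate-wise Tamed\\ Interacting Particle Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The coordinate-wise tamed interacting particle Langevin algorithm (tIPLAc) of Johnston, Makras and Sabanis estimates the maximiser of a marginal likelihood. With stepsize $\lambda$, its discretisation error is $\mathcal O(\lambda^{1/2})$ uniformly in time if the potential is strongly convex, its gradient is polynomially Lipschitz, and a coordinate-wise dissipativity condition holds. We show that the last condition cannot be removed. For each growth exponent $\ell>0$ we construct one strongly convex potential, with nine parameters and two latent variables, on which the stationary error of tIPLAc has exact order $\lambda^{-1/2}$ as $\lambda\to0$, for every fixed number $N\geq3$ of particles. For any bounded range of $N\geq3$ the gradient can even be globally Lipschitz, so that the untamed algorithm converges. The failure arises because gradients are tamed before they are averaged. For $\ell<1$ the thresholds three and two are sharp: the condition can be dropped if $N\leq2$ or if the latent variable is scalar. In the same range it can be dropped for all $N$ and all dimensions by averaging before taming.
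\end{abstract}

\section{Introduction}
Fitting a latent variable model by maximum marginal likelihood means maximising an integral over the latent variables. The Expectation-Maximization algorithm \cite{EM} does so through conditional expectations that are rarely available in closed form. Particle gradient descent \cite{Kuntz,Caprio} replaces them by an average over $N$ Langevin particles that evolve together with the parameter. The interacting particle Langevin algorithm (IPLA) \cite{Ipla} also adds noise to the parameter. For strongly convex potentials with Lipschitz gradient and a small stepsize $\lambda$, its long-run error is $\mathcal O(N^{-1/2}+\lambda^{1/2})$.

Euler schemes can diverge when the drift grows superlinearly \cite{HJK1}, and taming \cite{HJK2,Sabanis,TULA} is a standard remedy. Johnston, Makras and Sabanis \cite{JMS} introduced two tamed versions of IPLA. The coordinate-wise version, tIPLAc, has the better proved complexity and performs better in their experiments. Its analysis needs one more hypothesis, a dissipativity inequality for each coordinate separately, recalled below as A3. This inequality depends on the choice of basis and fails for many Gaussian models. A condition of the same kind is imposed in recent work on single chains \cite{LMS}. It is natural to ask whether strong convexity could replace it.

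In this paper we show that it cannot. We give strongly convex potentials on which the stationary error of tIPLAc grows like $\lambda^{-1/2}$ as the stepsize decreases, for each fixed $N\geq3$ (Theorem \ref{thm:main}). This is the largest order that the taming permits. The examples have two latent variables, and the growth exponent $\ell$ of the Hessian is arbitrary. For $\ell<1$ we prove a converse: with at most two particles, or with one latent variable, the rate $\lambda^{1/2}$ holds without A3 (Theorem \ref{thm:pos}). In this range, therefore, the failure is produced by the interaction and has no single-chain counterpart.

The closest negative results that we know of come from optimisation. Sign descent can fail on convex problems when the gradients are stochastic or the objective is not smooth \cite{Karimireddy}. When workers hold different functions, averaging their clipped gradients or taking a majority vote of their signs introduces a bias \cite[Section 1.4]{Clip21}, \cite{Jiang}. More generally, non-affine aggregation rules distort the convex geometry of a learning problem \cite{Boudou}. Our situation differs because all particles use exact gradients of one convex function, and the noiseless scheme has no spurious equilibrium (Remark \ref{rem:fixed}). The particles must keep up their own disagreement, and they can do so only in motion. The example also has to capture the stationary law, for all small stepsizes at once.

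Three ideas are borrowed. Voting issue by issue can produce an outcome that is worse for every voter \cite{Sanver}. Prescribed dynamics can be placed on an attracting submanifold of a system with rigid structure, as in Smale's construction for competing species \cite{Smale}. Stationary mass can be located by comparing the costs of entering and leaving a set \cite{FW}.

\subsection{Notation}
The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|$. We write $a_+=\max\{a,0\}$ and $\avg_i=N^{-1}\sum_{i=1}^N$. Scalar functions act on vectors coordinate by coordinate. The letter $b$ indexes coordinates and $i$ indexes particles.

\section{Setting and Definitions}
\subsection{Initial setup}
Let $U(\theta,x)$ be the negative log-density of the model, with parameter $\theta\in\R^{d^\theta}$ and latent variable $x\in\R^{d^x}$, and put $v=(\theta,x)$. The target $\theta^*$ is the maximiser of $\theta\mapsto\int e^{-U(\theta,x)}dx$. The algorithms discretise the system
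\begin{equation}\label{sde}
d\vartheta_t=-\avg_i\nabla_\theta U(\vartheta_t,\mathcal X^i_t)\,dt+\sqrt{2/N}\,dB^0_t,\qquad
d\mathcal X^i_t=-\nabla_xU(\vartheta_t,\mathcal X^i_t)\,dt+\sqrt2\,dB^i_t,
\end{equation}
where $B^0,\dots,B^N$ are independent Brownian motions.

\subsection{Taming approach}
Suppose that $U$ is $\mu$-strongly convex, and define
\[
g(v)=U(v)-\frac\mu2|v|^2,\qquad S(a)=\frac a{1+|a|},\qquad T_\lambda(a)=\lambda^{-1/2}S(\lambda^{1/2}a).
\]
The function $g$ is convex. With $V^i_n=(\theta_n,X^i_n)$ and independent standard Gaussian vectors $\xi^i_n$, the algorithm tIPLAc of \cite{JMS} reads
\begin{align}
\theta_{n+1}&=(1-\lambda\mu)\theta_n-\lambda\avg_iT_\lambda\big(\nabla_\theta g(V^i_n)\big)+\sqrt{2\lambda/N}\,\xi^0_{n+1},\label{alg1}\\
X^i_{n+1}&=(1-\lambda\mu)X^i_n-\lambda T_\lambda\big(\nabla_xg(V^i_n)\big)+\sqrt{2\lambda}\,\xi^i_{n+1}.\label{alg2}
\end{align}
We also consider the variant in which the mean is taken first, so that $T_\lambda(\avg_i\nabla_\theta g(V^i_n))$ replaces the average in \eqref{alg1}. We call it tIPLAm. For either algorithm the error is
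\[
\mathcal E_n=\big(\E|\theta_n-\theta^*|^2\big)^{1/2}.
\]

\subsection{Essential quantities and proof strategy}\label{strategy}
Our examples have $d^\theta=9$, $d^x=2$ and $\mu=1$. They take the form
\begin{equation}\label{potential}
U_{\ell,K}(v)=\frac12|v|^2+Kg_\ell(v),\qquad g_\ell=\frac{\Gamma^{\ell+2}}{\ell+2},\qquad \ell\geq0,\ K>0,
\end{equation}
where $\Gamma\geq0$ is convex and positively homogeneous of degree one. Put $W_n=\lambda^{1/2}(\theta_n,X^1_n,\dots,X^N_n)$ and $K_\lambda=K\lambda^{-\ell/2}$. By homogeneity, tIPLAc becomes
\begin{equation}\label{chain}
W_{n+1}=(1-\lambda)W_n+\lambda u(W_n)+\lambda\Sigma\xi_{n+1}.
\end{equation}
Here $\xi_{n+1}$ is standard Gaussian in $\R^{9+2N}$, and $\Sigma$ is diagonal with entries $\sqrt{2/N}$ for the parameter and $\sqrt2$ for the particles. The components of $u$ at $w=(\theta,x^1,\dots,x^N)$ are
\begin{equation}\label{votes}
u^\theta(w)=-\avg_iS\big(K_\lambda\nabla_\theta g_\ell(\theta,x^i)\big),\qquad u^i(w)=-S\big(K_\lambda\nabla_xg_\ell(\theta,x^i)\big).
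\end{equation}
In particular $\|u\|\leq1$. The accumulated noise is
\[
Y_0=0,\qquad Y_{n+1}=(1-\lambda)Y_n+\lambda\Sigma\xi_{n+1}.
\]
For $\lambda<1$ each coordinate of $Y_n$ is a centred Gaussian with variance at most $2\lambda$. Hence, for $N\geq3$,
\begin{equation}\label{tail}
\Prob(\|Y_n\|>s)\leq10N\exp\big(-s^2/(4\lambda)\big),\qquad s>0.
\end{equation}

When $K_\lambda$ is large, $S$ acts as a sign function, and \eqref{votes} is a vote on each coordinate of the parameter. We sort the particles into four types. Each type has a large gradient in its own block of parameter coordinates, where the other types can outvote it. So the potential can rise for all particles together. The type of a particle is recorded in its two latent coordinates, and convexity tends to erase this record. To prevent that, the votes drive a clock which lets each latent coordinate be restored while the other holds the record.

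By homogeneity this motion can start at a small scale $\delta$, and it then expands to scale one. Reaching it from near the origin has probability at least $e^{-C\delta/\lambda}$, while leaving it takes a time of order at least $e^{c/\lambda}$. For small $\delta$ the stationary law therefore avoids the origin.

\section{Main Assumptions and Results}
Throughout, $U$ is continuously differentiable and the initial condition is deterministic.

\medskip\noindent\textbf{A1}. For some $L>0$ and $\ell\geq0$, and all $v,v'$,
\[
|\nabla U(v)-\nabla U(v')|\leq L(1+|v|^\ell+|v'|^\ell)|v-v'|.
\]
\noindent\textbf{A2}. For some $\mu>0$ and all $v,v'$, $\ \langle v-v',\nabla U(v)-\nabla U(v')\rangle\geq\mu|v-v'|^2$.

\medskip\noindent The case $\ell=0$ is that of a globally Lipschitz gradient. We never assume the next condition, which is A3-i of \cite{JMS}.

\medskip\noindent\textbf{A3}. For all $v$ and every coordinate $b$, $\ v_b\,\partial_bU(v)\geq\frac\mu2v_b^2-\frac1{2\mu}|\partial_bU(0)|^2$.

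\medskip\noindent Under A1--A3, or a variant of A3 with small cross terms, Theorem 2 of \cite{JMS} states that for small $\lambda$
\begin{equation}\label{bound}
\mathcal E_n\leq\sqrt{\frac{d^\theta}{\mu N}}+Ce^{-\mu n\lambda}+C\lambda^{1/2}\qquad\text{for all }n,
\end{equation}
with $C$ independent of $n$, $N$ and $\lambda$.

\subsection{Properties of the taming function}
The function $T_\lambda$ is odd, increasing, $1$-Lipschitz, and concave on $[0,\infty)$. It satisfies $|T_\lambda|\leq\lambda^{-1/2}$ and $|T_\lambda(a)-a|\leq\lambda^{1/2}a^2$. The next inequality shows what is special about two particles.

\begin{property}\label{prop:scalar}
Let $a_0,a_1,\dots,a_N,s\in\R$, and put $t=\avg_iT_\lambda(a_i)$ and $D=\avg_i|a_i-a_0|$. Then
\[
(a_0+s)(t+s)\geq a_0s+\tfrac12s^2-8D^2.
\]
If $N\leq2$ and $a_0=\avg_ia_i$, the inequality holds without the last term.
\end{property}
\begin{proof}
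See Appendix \ref{app:pos}.
\end{proof}

\begin{remark}\label{rem:fixed}
At a fixed point of \eqref{alg1}--\eqref{alg2} without noise, every particle solves $\nabla_xg(\theta,x)+T_\lambda^{-1}(\mu x)=0$. The left side is strictly monotone in $x$, so all particles coincide. Their common position then solves $\nabla g(v)+T_\lambda^{-1}(\mu v)=0$, which also has at most one solution. For \eqref{potential} the only fixed point is thus the origin.
\end{remark}

\subsection{Preliminary statements}
Section \ref{example} constructs the function $\Gamma$, a constant $\eps\in(0,1/20]$, and for each $N\geq3$ a point $w_N\in\R^{9+2N}$ with $\|w_N\|=1$. None of these depends on $\ell$, $K$ or $\lambda$, and $\Gamma$ and $\eps$ do not depend on $N$. The first coordinate of the parameter is called $\sigma$, and $w^\sigma$ denotes that coordinate of $w$.

\begin{proposition}\label{P1}
The potential $U_{\ell,K}$ satisfies A1 with exponent $\ell$ and A2 with $\mu=1$. There is a constant $C_0\geq1$, depending only on $\Gamma$, such that $\|u(w)\|\leq C_0Nu^\sigma(w)$ for all $w$.
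\end{proposition}
\begin{proof}
See Appendix \ref{app:global}.
\end{proof}

\begin{proposition}\label{P2}
For $\lambda\in(0,1)$ the chain \eqref{chain} has a unique invariant law $\pi_\lambda$. From every initial point, the law of $W_n$ converges to $\pi_\lambda$ in total variation and with its second moments.
\end{proposition}
\begin{proof}
The transition density is positive and continuous, so the chain is irreducible and aperiodic and compact sets are small. As $u$ is bounded, $\E[|W_1|^2\mid W_0=w]\leq(1-\lambda)|w|^2+C$. The geometric ergodic theorem \cite[Theorem 15.0.1]{MT} applies with the function $1+|w|^2$.
\end{proof}

\subsection{Escape and moment estimates}
Define
\[
\delta_\lambda=4(\eps^2K_\lambda)^{-1/(\ell+1)},\qquad n_*=\big\lfloor\exp\big(\eps^2/(32\lambda)\big)\big\rfloor .
\]
Thus $\delta_\lambda$ is a constant multiple of $\lambda^{\ell/(2\ell+2)}$.

\begin{proposition}\label{P3}
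For every $\ell\geq0$ and $K>0$ there is $\lambda_1>0$ with the following property. Let $\lambda<\lambda_1$, $N\geq3$, $\delta_\lambda\leq\delta\leq1/2$ and $\|W_0-\delta w_N\|\leq\eps\delta$. Then
\[
\Prob\big(W_n^\sigma\geq1/2\text{ for all }1/\lambda\leq n\leq n_*\big)\geq1-N\exp\big(-\eps^2\delta^2/(32\lambda)\big).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:escape}.
\end{proof}

\begin{proposition}\label{P4}
For every $N\geq3$ there are $K_N,\gamma>0$ such that the following holds. If $\ell>0$, or if $\ell=0$ and $K\geq K_N$, then $\pi_\lambda(w^\sigma\leq2\gamma)\leq e^{-\gamma^2/(20\lambda)}$ for all sufficiently small $\lambda$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:mass}.
\end{proof}

\begin{proposition}\label{P5}
Let $U$ be any potential satisfying A1 with $0\leq\ell<1$ and A2. Let $\lambda\leq1/(4\mu)$ and $|V_0^i|\leq R$ for all $i$. Consider one of the following cases:
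\begin{center}
(a) tIPLAc with $N\leq2$;\qquad (b) tIPLAc with $d^x=1$;\qquad (c) tIPLAm.
\end{center}
Then, for every $m\geq1$, $\E|V^i_n|^m$ is bounded by a constant that depends only on $U$, $\mu$, $R$ and $m$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:pos}.
\end{proof}

\subsection{Main results and global error}
\begin{theorem}\label{thm:main}
Let $d^\theta=9$, $d^x=2$ and $\mu=1$.
\begin{enumerate}
\item[(i)] For every $\ell>0$ there is a potential satisfying A1 with exponent $\ell$ and A2, with the following property. For every $N\geq3$ there are $a,\lambda_0>0$ such that, for all $\lambda<\lambda_0$ and every initial condition, tIPLAc satisfies
\[
\lim_{n\to\infty}\Prob\big(|\theta_n-\theta^*|\geq a\lambda^{-1/2}\big)\geq1-e^{-a/\lambda},\qquad
\frac a2\,\lambda^{-1/2}\leq\lim_{n\to\infty}\mathcal E_n\leq4\lambda^{-1/2}.
\]
\item[(ii)] For every $N_1\geq3$ there is a potential with globally Lipschitz gradient, satisfying A2, for which the same holds whenever $3\leq N\leq N_1$.
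\end{enumerate}
\end{theorem}
\begin{proof}
Take $U_{\ell,1}$ for (i), and $U_{0,K}$ with $K=\max_{3\leq N\leq N_1}K_N$ for (ii). The assumptions hold by Proposition \ref{P1}. We have $|\theta_n-\theta^*|\geq\lambda^{-1/2}W^\sigma_n-|\theta^*|$, and $\theta^*$ does not depend on $\lambda$. Propositions \ref{P2} and \ref{P4} give both lower bounds with $a=\min\{\gamma,\gamma^2/20\}$. For the upper bound, \eqref{chain} gives $\|W_n-Y_n\|\leq(1-\lambda)^n\|W_0\|+1$. The parameter has nine coordinates, so $\lim_n\mathcal E_n\leq3\lambda^{-1/2}+\sqrt{18}+|\theta^*|$.
\end{proof}

From a general initial condition, Theorem \ref{thm:main} says nothing about how soon the failure appears. The next result shows that from suitable initial conditions it appears within $\lceil1/\lambda\rceil$ steps, with constants independent of $N$.

\begin{theorem}\label{thm:run}
Let $d^\theta=9$, $d^x=2$ and $\mu=1$. For every $\ell\geq0$ there are a potential satisfying A1 with exponent $\ell$ and A2, and constants $a,C,\lambda_0>0$, with the following property. For all $N\geq3$ and $\lambda<\lambda_0$ there is an initial condition with $\max_i|V^i_0|\leq C\lambda^{-1/(2\ell+2)}$ from which tIPLAc satisfies
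\[
\Prob\Big(|\theta_n-\theta^*|\geq\tfrac13\lambda^{-1/2}\text{ for all }1/\lambda\leq n\leq e^{a/\lambda}\Big)\geq1-N\exp\big(-a\lambda^{-1/(\ell+1)}\big).
\]
If $\ell$ is a sufficiently large even integer, the potential can be taken to be a polynomial.
\end{theorem}
\begin{proof}
Take $U_{\ell,K}$ with $K=8/\eps^2$, so that $\delta_\lambda\leq1/2$ for small $\lambda$. Apply Proposition \ref{P3} with $\delta=\delta_\lambda$ and $W_0=\delta_\lambda w_N$, noting that $\delta_\lambda\lambda^{-1/2}$ is a constant multiple of $\lambda^{-1/(2\ell+2)}$. The last assertion is Remark \ref{rem:poly}.
\end{proof}

\begin{theorem}\label{thm:pos}
Let A1 hold with $0\leq\ell<1$, let A2 hold, and let $\lambda\leq1/(4\mu)$ and $\max_i|V^i_0|\leq R$. Then \eqref{bound} holds for tIPLAc if $N\leq2$ or $d^x=1$, and for tIPLAm for all $N$ and $d^x$. The constant $C$ depends only on $U$, $\mu$ and $R$.
\end{theorem}
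\begin{proof}
Given Proposition \ref{P5}, the argument follows \cite{Ipla,JMS}. For $Z=(\theta,x^1,\dots,x^N)$ put $|Z|_N^2=|\theta|^2+\avg_i|x^i|^2$. Write $-h(Z)$ for the drift of \eqref{sde} and $-h_\lambda(Z)$ for that of the algorithm. By A2, $h$ is $\mu$-strongly monotone in the inner product of $|\cdot|_N$.

Let $\mathcal Z_t$ solve \eqref{sde}. Let $\bar Z_t$ be the Euler interpolation of the iterates $Z_n$, with the same initial point and Brownian motions. For $n\lambda<t<(n+1)\lambda$,
\[
\frac d{dt}|\bar Z_t-\mathcal Z_t|_N^2\leq-\mu|\bar Z_t-\mathcal Z_t|_N^2+\frac2\mu|h(\bar Z_t)-h(Z_n)|_N^2+\frac2\mu|h(Z_n)-h_\lambda(Z_n)|_N^2 .
\]
For both algorithms the last term is at most $C\lambda\avg_i|\nabla g(V^i_n)|^4$. By Proposition \ref{P5}, the increment of each particle over a part of a step is $\mathcal O(\lambda^{1/2})$ in every $L^m$. By A1, the last two terms therefore have expectation at most $C\lambda$. Hence $\E|\theta_n-\vartheta_{n\lambda}|^2\leq C\lambda$.

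Under A1 and A2, \eqref{sde} has an invariant law whose $\theta$-marginal has root mean square distance at most $\sqrt{d^\theta/(\mu N)}$ from $\theta^*$ \cite[Propositions 1 and 2]{JMS}. By It\^o's formula and strong monotonicity, the second moment of $|\cdot|_N$ under this law is bounded uniformly in $N$. A stationary solution driven by the same Brownian motions is thus within $Ce^{-\mu t}$ of $\mathcal Z_t$ in root mean square. The triangle inequality gives \eqref{bound}.
\end{proof}

\begin{corollary}\label{cor}
Fix $0\leq\ell<1$, $d^\theta\geq9$, $d^x\geq1$ and $N\geq1$. The bound \eqref{bound} holds for tIPLAc, for every potential satisfying A1 and A2 and all small $\lambda$, if and only if $N\leq2$ or $d^x=1$. In all other cases there is such a potential for which $\lim_n\mathcal E_n$ is at least a constant multiple of $\lambda^{-1/2}$ as $\lambda\to0$.
\end{corollary}
\begin{proof}
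Combine Theorems \ref{thm:main} and \ref{thm:pos}. In higher dimensions, add $y^2/2$ to the potential for each extra coordinate $y$. This does not change the evolution of the original coordinates.
\end{proof}

\subsection{Summary of contributions and discussion}
\begin{itemize}
\item Assumption A3 cannot be deleted from Theorem 2 of \cite{JMS}, for any growth exponent. Without it the stationary error can diverge as the stepsize tends to zero.
\item For $\ell<1$, three particles and two latent variables are the smallest numbers for which this can happen.
\item For $\ell<1$, exchanging the order of taming and averaging removes the need for A3, at no extra cost per step.
\end{itemize}

\begin{table}[h]
\centering
\caption{Long-run error under A1 and A2 as $\lambda\to0$.}\label{tab}
\begin{tabular}{llll}
\toprule
Algorithm&Further conditions&Error&Source\\
\midrule
IPLA&$\ell=0$&$\mathcal O(N^{-1/2}+\lambda^{1/2})$&\cite[Theorem 3.8]{Ipla}\\
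tIPLAc&A3&$\mathcal O(N^{-1/2}+\lambda^{1/2})$&\cite[Theorem 2]{JMS}\\
tIPLAc&$\ell<1$, and $N\leq2$ or $d^x=1$&$\mathcal O(N^{-1/2}+\lambda^{1/2})$&Theorem \ref{thm:pos}\\
tIPLAm&$\ell<1$&$\mathcal O(N^{-1/2}+\lambda^{1/2})$&Theorem \ref{thm:pos}\\
tIPLAc&fixed $N\geq3$, $d^x\geq2$, $d^\theta\geq9$&can be $\Theta(\lambda^{-1/2})$&Theorem \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

The first and last rows of Table \ref{tab} both apply to the potential of Theorem \ref{thm:main}(ii). There, taming turns a convergent algorithm into one whose stationary error is unbounded.

The results have limits. The constants $a$ and $\lambda_0$ are extremely small, and in Theorem \ref{thm:main} they depend on $N$. The examples exclude a uniform-in-time guarantee, but not a guarantee over a moderate horizon from a bounded initial condition. We do not determine the least $d^\theta$ for which failure is possible, and we prove no upper bound of the form \eqref{bound} for $\ell\geq1$.

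\section{The Example}\label{example}
Write $\theta=(\sigma,c)$, where $\sigma\in\R$ and $c=(c^1,\dots,c^4)$ consists of four blocks in $\R^2$. Put $p=(c,x)\in\R^{10}$ and $z=x+(1,1)$. We first design the potential on the slice $\sigma=1$.

Give particle $i$ the type $j(i)\in\{1,2,3,4\}$ with $j(i)\equiv i\pmod4$. For $N\geq3$, the fraction $m_j$ of particles of type $j$ satisfies
\begin{equation}\label{minority}
m_j\leq\lceil N/4\rceil/N\leq2/5 .
\end{equation}
This is the step that fails for two particles.

\subsection{The clock}
Let $(\varrho,\varphi)$ be polar coordinates about the point $(1/10,1/10)$, with unit vectors $e_\varrho$ and $e_\varphi$. Let
\[
\cA=\{1/100\leq\varrho\leq5/100\}\subset[1/20,3/20]^2 .
\]
Fix a smooth, compactly supported vector field $r$ on $\R^2$ such that
\[
r=\beta(\varrho-3/100)\,e_\varrho-\varrho^{-1}e_\varphi\quad\text{on }\cA,\qquad\beta=2\cdot10^6 .
\]
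Put $r_0=1+\sup\|r\|$ and $T_0=180$. The next lemma says that a curve whose coordinates move against those of $r$ keeps circling.

\begin{lemma}\label{L1}
Let $y:[0,t_1]\to\R^2$ be Lipschitz, with $|\varrho(y(0))-3/100|\leq1/100$. Suppose that, for almost every $t$ and $b=1,2$, we have $|y_b'|\leq3$, and $r_b(y)y_b'\leq-|r_b(y)|/25$ whenever $|r_b(y)|\geq1/50$. Then $|\varrho(y)-3/100|\leq1/100$ on $[0,t_1]$. Moreover, every subinterval of length $T_0$ contains an interval of length $1/250$ on which $y_1\leq1/10-1/100$, and another on which $y_1\geq1/10+1/100$.
\end{lemma}

\subsection{The types}
For $j=1,\dots,4$ let
\[
\tau_j=e^{-(T_0+4)(5-j)},\qquad I_j=[e^{-T_0}\tau_j/8,\ 4\tau_j].
\]
These intervals are disjoint and increasing in $j$, and they lie in $(0,1)$. Choose $\bar z_k$ strictly between $I_k$ and $I_{k+1}$, and put $A_j(s)=js-\sum_{k<j}\bar z_k$. Then $A_j>A_k$ on $I_j$ for $k\neq j$. Fix $\eta>0$ such that all these differences are at least $4\eta$.

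Let $\alpha_1:\R^2\to[0,1]$ be smooth, with $\alpha_1(y)=0$ for $y_1\leq1/10-1/200$ and $\alpha_1(y)=1$ for $y_1\geq1/10+1/200$. Put $\alpha_2=1-\alpha_1$ and
\[
f_j(y,x)=\sum_{b=1}^2\Big(\alpha_b(y)A_j(z_b)+\eta(z_b-\tau_j)^2\Big).
\]
Since $\alpha_1+\alpha_2=1$ and $|z_b-\tau_k|\leq1$,
\begin{equation}\label{margin}
f_j(y,x)-f_k(y,x)\geq2\eta\qquad\text{whenever }z\in I_j^2\text{ and }k\neq j .
\end{equation}

\subsection{The local potentials}
For positive constants $M$, $\Lambda$ and $\nu$, define
\[
G_j(p)=\Lambda\Big(c^j_1+c^j_2-\frac1{20}\Big)+M|c^j|^2+\sum_{k\neq j}\Big(\langle r(c^j),c^k-c^j\rangle+\frac{|c^k-c^j|^2}{2\nu}\Big)+f_j(c^j,x).
\]
The derivatives that determine the motion are
\begin{equation}\label{derivs}
\frac{\partial G_j}{\partial c^k_b}=r_b(c^j)+\frac{c^k_b-c^j_b}\nu\quad(k\neq j),\qquad
\frac{\partial G_j}{\partial x_b}=j\alpha_b(c^j)+2\eta(z_b-\tau_j).
\end{equation}
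Let $\spr(c)=\max_{k,k'}\|c^k-c^{k'}\|$ be the spread of the blocks, and define the tubes
\[
\cT_j=\{p:\ c^1,\dots,c^4\in\cA,\ \ \spr(c)\leq2r_0\nu,\ \ z\in I_j^2\},\qquad\cT=\bigcup_j\cT_j .
\]
They are disjoint compact subsets of $\mathcal Q=[0,1]^8\times[-1,0]^2$. For $p\in\cT_j$ and $p'\in\cT$ put
\[
\zeta(p)=\big(G_j(p)-\langle\nabla G_j(p),p\rangle,\ \nabla G_j(p)\big)\in\R^{11},\qquad\Pi(p,p')=\langle\zeta(p),(1,p')\rangle .
\]
Thus $\zeta(p)$ is the gradient at $(1,p)$ of the homogeneous extension of $G_j$.

\begin{lemma}\label{L2}
There are $M$ and $\Lambda$ such that, for all sufficiently small $\nu$:
\begin{enumerate}
\item[(i)] on $\cT_j$ we have $\partial G_j/\partial c^j_b\geq1$ for $b=1,2$, and $\zeta^\sigma\leq-1$;
\item[(ii)] $\Pi\geq1$ on $\cT\times\cT$, and $\Pi(p,p')<\Pi(p',p')$ whenever $p\neq p'$.
\end{enumerate}
\end{lemma}

\subsection{The voting dynamics}
For $e>0$ let $\sg_e(a)$ be $\{1\}$ if $a>e$, $\{-1\}$ if $a<-e$, and $[-1,1]$ otherwise. Let $P=(c,x^1,\dots,x^N)$ be a Lipschitz curve on a compact time interval. We call $P$ an \emph{$e$-path} if, for almost every $t$, there are vectors $s^i=(s^i_c,s^i_x)\in\R^8\times\R^2$, the \emph{votes}, such that
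\begin{gather*}
s^i_b\in\sg_e\big(\partial_bG_{j(i)}(c,x^i)\big)\quad\text{for all }i\text{ and }b,\\
\|c'+c+\avg_is^i_c\|\leq e,\qquad\|(x^i)'+x^i+s^i_x\|\leq e\quad\text{for all }i .
\end{gather*}
Let $P_N$ be the point with $c^k=(13/100,1/10)$ for all $k$ and $x^i=(\tau_{j(i)}-1)(1,1)$ for all $i$. Put $w_N=(1,P_N)$.

\begin{lemma}\label{L3}
If $\nu$ is small enough, there is $\eps_0\in(0,1/200)$ such that the following holds for every $N\geq3$. Along any $\eps_0$-path with $\|P(0)-P_N\|\leq\eps_0$, the maximum-norm ball of radius $\eps_0$ about $(c(t),x^i(t))$ lies in $\cT_{j(i)}$, for all $t$ and $i$.
\end{lemma}

Fix $M$, $\Lambda$, $\nu$ and $\eps_0$ accordingly. Let $L_G\geq1$ be a Lipschitz constant, in the maximum norm, of all the $\nabla G_j$ on $\mathcal Q$. Put
\[
\eps=\eps_0/(2+6L_G).
\]

\subsection{The global potential}
\begin{lemma}\label{L4}
There are points $p_1,\dots,p_J\in\cT$ such that, for every sufficiently large $q\geq2$, the function
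\[
\Gamma(v)=\Big(\sum_{\iota=1}^J\langle\zeta(p_\iota),v\rangle_+^q\Big)^{1/q},\qquad v\in\R^{11},
\]
satisfies $\Gamma(1,p)\geq1$ and $\|\nabla\Gamma(1,p)-\zeta(p)\|\leq\eps$ for all $p\in\cT$.
\end{lemma}

Fixing such a $q$ completes the definition of \eqref{potential}. The four lemmas are proved in Appendix \ref{app:example}.

\begin{remark}\label{rem:poly}
Let $q$ be even and $\ell=q-2$. Then $g_\ell=q^{-1}\sum_\iota\langle\zeta(p_\iota),v\rangle_+^q$. Deleting the positive parts gives a convex polynomial, and the resulting potential satisfies A1 and A2. Since $\Pi\geq1$, the gradient is unchanged on the cone $\{(\sigma,\sigma p):\sigma>0,\ p\in\cT\}$. The proof of Proposition \ref{P3} uses the gradient only on this cone, so it applies to the polynomial.
\end{remark}

\appendix
\section{Proofs of Section 3}
\subsection{Proof of Proposition \ref{P3}}\label{app:escape}
We subtract the noise, divide by the first coordinate, and show that the result is an $\eps_0$-path. Since $\delta\geq\delta_\lambda$, the ratio $\delta^2/\lambda$ is at least a constant multiple of $\lambda^{-1/(\ell+1)}$. We may therefore choose $\lambda_1<1$, independently of $N$ and $\delta$, so that $\lambda\leq\eps\delta/2$ and $20(1+1/\lambda)\leq\exp(\eps^2\delta^2/(32\lambda))$.

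Consider the event
\[
\Omega=\{\|Y_n\|\leq\eps\delta/2\text{ for }n<1/\lambda\}\cap\{\|Y_n\|\leq\eps/2\text{ for }n\leq n_*\}.
\]
By \eqref{tail} and $\delta\leq1/2$,
\[
\Prob(\Omega^c)\leq10N(1+1/\lambda)e^{-\eps^2\delta^2/(16\lambda)}+10Ne^{-\eps^2/(32\lambda)}\leq Ne^{-\eps^2\delta^2/(32\lambda)} .
\]
The rest of the proof takes place on $\Omega$.

For a vector $w$ with $w^\sigma>0$, let $[w]$ be the vector of its other coordinates divided by $w^\sigma$. Put $\widehat W_n=W_n-Y_n$, $\sigma_n=\widehat W_n^\sigma$, $P_n=[\widehat W_n]$ and $u_n=u(W_n)$. Then $\widehat W_{n+1}=(1-\lambda)\widehat W_n+\lambda u_n$. As long as $\sigma_n$ and $u_n^\sigma$ are positive, this gives
\[
\sigma_{n+1}=(1-\lambda)\sigma_n+\lambda u^\sigma_n,\qquad P_{n+1}=(1-h_n)P_n+h_n[u_n],\qquad h_n=\lambda u_n^\sigma/\sigma_{n+1}\in(0,1).
\]
Let $t_0=0$ and $t_{n+1}=t_n-\log(1-h_n)$. Let $P(t)$ solve $P'=-P+[u_n]$ on $[t_n,t_{n+1}]$, starting from $P(0)=[\widehat W_0]$. Then $P(t_n)=P_n$ for each $n$. Writing $P_\star$ for the point $P_N$ of Section \ref{example}, the hypothesis on $W_0$ gives $\|P(0)-P_\star\|\leq3\eps\leq\eps_0$.

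We prove by induction on $n\leq n_*$ that $P$ is an $\eps_0$-path on $[0,t_n]$ and that
\begin{equation}\label{induct}
\sigma_n\geq(1-\lambda)^n\delta/2+\big(1-(1-\lambda)^n\big)(1-\eps).
\end{equation}
This holds for $n=0$. Suppose that it holds for some $n<n_*$.

By \eqref{induct}, $\sigma_n\geq\delta/2$, and $\sigma_n\geq0.59$ if $n\geq1/\lambda$. Thus $\|Y_n\|\leq\eps\sigma_n$, and
\begin{equation}\label{sig}
W_n^\sigma\geq(1-\eps)\sigma_n\geq\delta/4 .
\end{equation}
Lemma \ref{L3} gives $\|P(t_n)\|\leq1$, so $\|[W_n]-P(t_n)\|\leq3\eps$. Let $p^i\in\R^{10}$ be the part of $[W_n]$ seen by particle $i$. By Lemma \ref{L3} again, $p^i\in\cT_{j(i)}$. The argument of $S$ in \eqref{votes} for this particle is
\[
K_\lambda(W_n^\sigma)^{\ell+1}\,\Gamma(1,p^i)^{\ell+1}\,\nabla\Gamma(1,p^i).
\]
By \eqref{sig}, Lemma \ref{L4} and $\delta\geq\delta_\lambda$, the scalar factor is at least $\eps^{-2}$. If $|\zeta_b(p^i)|>2\eps$, coordinate $b$ of this vector has the sign of $\zeta_b(p^i)$ and modulus at least $1/\eps$. So in every coordinate the value of $S$ is within $\eps$ of an element of $\sg_{2\eps}(\zeta_b(p^i))$. We take these elements as the votes.

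Since $\zeta^\sigma\leq-1$, we obtain $1-\eps\leq u_n^\sigma\leq1$. This proves \eqref{induct} for $n+1$. It also shows that $[u_n]$ is within $2\eps$ of the corresponding coordinates of $u_n$. Hence the two velocity inequalities in the definition of a path hold on $[t_n,t_{n+1}]$ with error $3\eps\leq\eps_0$.

Finally, $h_n\leq2\lambda/\delta\leq\eps$, so $\|P(t)-P(t_n)\|\leq3\eps$ on $[t_n,t_{n+1}]$. There, $\nabla G_{j(i)}(c(t),x^i(t))$ differs from $\nabla G_{j(i)}(p^i)$ by at most $6L_G\eps=\eps_0-2\eps$. If $|a-a'|\leq\eps_0-2\eps$, then $\sg_{2\eps}(a)\subset\sg_{\eps_0}(a')$. The votes are therefore admissible, and the induction is complete.

For $1/\lambda\leq n\leq n_*$ we conclude that $W^\sigma_n\geq0.59-\eps/2\geq1/2$.\qed

\subsection{Proof of Proposition \ref{P4}}\label{app:mass}
Let $\kappa_N=\inf_{\|y\|\leq5}\Prob(\|\Sigma\xi_1-y\|\leq1)\in(0,1)$. Choose $\delta\in(0,\eps/4]$, depending only on $N$, with $\delta\log(1/\kappa_N)\leq\eps^2/100$. Put $K_N=4/(\eps^2\delta)$. Under either hypothesis on $\ell$ and $K$, we have $\delta_\lambda\leq\delta$ for small $\lambda$. Let $A=\{w:\|w\|\leq\delta\}$.

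\emph{Entering the tubes.} Start from $w\in A$. Join $w$ to $\delta w_N$ by equally spaced points $w^{(0)},\dots,w^{(n_0)}$, where $n_0=\lceil\delta/\lambda\rceil$. Consecutive points are within $2\lambda$ of each other. If $\|W_n-w^{(n)}\|\leq\lambda$, then
\[
\|(1-\lambda)W_n+\lambda u(W_n)-w^{(n+1)}\|\leq5\lambda .
\]
So $\|W_{n+1}-w^{(n+1)}\|\leq\lambda$ with conditional probability at least $\kappa_N$. Hence $\|W_{n_0}-\delta w_N\|\leq\lambda\leq\eps\delta$ with probability at least $\kappa_N^{n_0}$.

Put $n_1=n_0+\lceil1/\lambda\rceil$. By Proposition \ref{P3} and the Markov property, for small $\lambda$ the chain started anywhere in $A$ avoids $A$ at all times in $[n_1,n_*]$ with probability at least $\kappa_N^{n_0}/2$.

\emph{The mass of $A$.} Run the chain in stationarity. Call its first visit to $A$ an attempt, and let each further attempt be the first visit to $A$ at least $n_1$ steps after the previous attempt. By the strong Markov property, an attempt before time $n_*$ is the last such attempt with conditional probability at least $\kappa_N^{n_0}/2$. Each attempt accounts for at most $n_1$ visits. Counting the expected number of visits before time $n_*$ gives
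\[
n_*\,\pi_\lambda(A)\leq2n_1\kappa_N^{-n_0}.
\]
Since $1/32-1/100>1/50$, it follows that $\pi_\lambda(A)\leq e^{-\eps^2/(50\lambda)}$ for small $\lambda$.

\emph{From the state to the parameter.} Write $W_n=(1-\lambda)^nW_0+Q_n+Y_n$, where $Q_n=\sum_{m<n}\lambda(1-\lambda)^{n-1-m}u(W_m)$. By Proposition \ref{P1}, $\|Q_n\|\leq C_0NQ_n^\sigma$. Put $\gamma=\delta/(4C_0N)$. If $\|(1-\lambda)^nW_0+Y_n\|\leq\gamma$ and $W^\sigma_n\leq2\gamma$, then $Q_n^\sigma\leq3\gamma$ and $\|W_n\|\leq3\delta/4+\gamma\leq\delta$. Letting $n\to\infty$ and using \eqref{tail} with $s=\gamma/2$, we get
\[
\pi_\lambda(w^\sigma\leq2\gamma)\leq e^{-\eps^2/(50\lambda)}+10Ne^{-\gamma^2/(16\lambda)} .
\]
As $\gamma\leq\eps/16$, the right side is at most $e^{-\gamma^2/(20\lambda)}$ for small $\lambda$.\qed

\subsection{Moment bounds without coordinate-wise dissipativity}\label{app:pos}
\begin{proof}[Proof of Property \ref{prop:scalar}]
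By symmetry assume $a_0\geq0$, and put $\tau=T_\lambda(a_0)\in[0,a_0]$. We claim that, for every $a\in\R$,
\[
a_0T_\lambda(a)\geq\tau(a_0-2|a-a_0|).
\]
For $a\geq a_0$ this follows from monotonicity. For $0\leq a\leq a_0$, concavity gives $a_0T_\lambda(a)\geq\tau a$. For $a<0$, concavity gives $a_0T_\lambda(|a|)\leq\tau(a_0+|a|)=\tau|a-a_0|$, and $|a-a_0|\geq a_0$. This proves the claim.

Averaging yields $a_0t\geq\tau^2-2\tau D$. Also $|t-\tau|\leq D$. Therefore
\[
a_0t+st+\tfrac12s^2\geq\big(\tau^2-|s|\tau+\tfrac12s^2\big)-(2\tau+|s|)D\geq\tfrac16(\tau^2+s^2)-(2\tau+|s|)D\geq-8D^2,
\]
which is the first assertion.

If $N=2$, then $t=\frac12(T_\lambda(a_1)-T_\lambda(-a_2))$. So $t=\omega\avg_ia_i$ for some $\omega\in[0,1]$, and the same is true for $N=1$. With $a_0=\avg_ia_i$ we get $a_0t+st+\frac12s^2\geq t^2+st+\frac12s^2\geq0$.
\end{proof}

Below, $C$ is a constant independent of $n$, $i$, $N$ and $\lambda$. The letter $B$ stands for a non-negative random variable, changing from line to line, whose $L^m$ norm is bounded by such a constant for each $m$. Sums, products and averages of such variables are again of this kind.

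\begin{lemma}\label{L5}
Let $\kappa<1$, and let $F_n\geq1$ be adapted, with $F_0\leq C$ and
\[
F_{n+1}\leq(1-\lambda\mu)F_n+\lambda BF_n^\kappa+\lambda^{1/2}\cM_{n+1}.
\]
Suppose that $\cM_{n+1}$ is conditionally a centred Gaussian with variance at most $CF_n^{2\kappa}$. Then $F_n\leq B$.
\end{lemma}
\begin{proof}
Fix $m\geq2$. H\"older's inequality gives $\|BF_n^\kappa\|_{L^m}+\|\cM_{n+1}\|_{L^m}\leq C\|F_n\|_{L^m}^\kappa$. So $\phi_n=\max_{k\leq n}\|F_k\|_{L^m}$ is finite. Iterate the recursion and apply the inequalities of Minkowski and Burkholder. Since $\sum_{k\geq0}\lambda(1-\lambda\mu)^k=1/\mu$, we obtain $\phi_n\leq C(1+\phi_n^\kappa)$. Hence $\phi_n\leq C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P5}]
Put $\kappa=(1+\ell)/2$. As $|T_\lambda|\leq\lambda^{-1/2}$, iterating the scheme gives $|V_n^i|\leq\lambda^{-1/2}B$. Hence $|V^i_{n+1}-V^i_n|\leq\lambda^{1/2}B$, and A1 gives
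\begin{equation}\label{taylor}
U(V^i_{n+1})\leq U(V^i_n)+\langle\nabla U(V^i_n),V^i_{n+1}-V^i_n\rangle+\lambda B(1+|V^i_n|)^\ell .
\end{equation}

\emph{Step 1: scalar particles stay close.} In case (b), let $\Delta_n=X^i_n-X^j_n$, and let $\Delta^T_n$ be the difference of the tamed gradients of these two particles in \eqref{alg2}. The map $x\mapsto T_\lambda(\partial_xg(\theta,x))$ is non-decreasing, so $\Delta_n\Delta_n^T\geq0$. Also $|\Delta^T_n|\leq2\lambda^{-1/2}$. Thus
\[
\big((1-\lambda\mu)\Delta_n-\lambda\Delta_n^T\big)^2\leq(1-\lambda\mu)\Delta_n^2+4\lambda .
\]
Lemma \ref{L5}, applied to $1+\Delta_n^2$ with exponent $1/2$, gives $|\Delta_n|\leq B$.

\emph{Step 2: the mean potential.} Let $H_n=1+\avg_iU(V^i_n)-\min U$. By A2, $\avg_i(1+|V^i_n|^2)\leq CH_n$. Average \eqref{taylor} over $i$. By the Cauchy--Schwarz and Jensen inequalities, the remainder is at most $\lambda BH_n^{\ell/2}$.

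We apply Property \ref{prop:scalar} to the drift part of the linear term, one coordinate at a time. For a latent coordinate, use a single gradient, with $s=\mu X^i_{n,b}$ and $D=0$. For a parameter coordinate, use $a_0=\avg_i\partial_bg(V^i_n)$ and $s=\mu\theta_{n,b}$. In case (a) the term $8D^2$ is absent. In case (c) only the single value $a_0$ is tamed, so $D=0$. In case (b), A1 and Step 1 give
\[
D\leq C\avg_i\avg_j(1+|V^i_n|^\ell+|V^j_n|^\ell)|X^i_n-X^j_n|\leq BH_n^{\ell/2}.
\]
In every case the drift part is at most
\[
-\lambda\mu\avg_i\Big(\langle\nabla g(V^i_n),V^i_n\rangle+\frac\mu2|V^i_n|^2\Big)+\lambda BH_n^\ell\leq-\lambda\mu\big(\avg_iU(V^i_n)-U(0)\big)+\lambda BH_n^\ell,
\]
by the convexity of $g$. The noise part is $\lambda^{1/2}\cM_{n+1}$, where $\cM_{n+1}$ has conditional variance at most
\[
\frac2{N^2}\sum_i|\nabla U(V^i_n)|^2\leq\frac C{N^2}\Big(\sum_i(1+|V^i_n|^2)\Big)^{1+\ell}\leq CH_n^{2\kappa}.
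\]
Lemma \ref{L5} gives $H_n\leq B$, and hence $|\theta_n|\leq B$.

\emph{Step 3: individual particles.} Let $F_n=1+U(0,X^i_n)-\min U$, and use the analogue of \eqref{taylor} for $U(0,\cdot)$. In each latent coordinate apply Property \ref{prop:scalar} to the single value $a_1=\partial_bg(\theta_n,X^i_n)$, with $a_0=\partial_bg(0,X^i_n)$ and $s=\mu X^i_{n,b}$. By A1 and Step 2,
\[
D^2\leq C|\theta_n|^2(1+|\theta_n|+|X^i_n|)^{2\ell}\leq BF_n^\ell .
\]
As in Step 2, the drift part is at most $-\lambda\mu(U(0,X^i_n)-U(0))+\lambda BF_n^\ell$. The variance of $\cM_{n+1}$ is $2|\nabla_xU(0,X^i_n)|^2\leq CF_n^{2\kappa}$. Lemma \ref{L5} gives $F_n\leq B$, and hence $|X^i_n|\leq B$.
\end{proof}

\section{Verifying the Properties of the Example}\label{app:example}
\subsection{Proof of Lemma \ref{L1}}
While $y\in\cA$ we have $|r(y)|\geq1/\varrho\geq20$ and $|\varphi'|\leq|y'|/\varrho\leq500$. The hypotheses give
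\[
\langle r(y),y'\rangle\leq-\frac{|r_1(y)|+|r_2(y)|}{25}+\frac2{50}\Big(3+\frac1{25}\Big)\leq-\frac{|r(y)|}{25}+\frac18\leq-\frac{|r(y)|}{30}.
\]
With $E=\frac\beta2(\varrho-3/100)^2$ we have $\langle r(y),y'\rangle=E'-\varphi'$. If $y\in\cA$ and $|\varrho-3/100|\geq1/100$, then $|r(y)|\geq\beta/100$, so $E'\leq500-\beta/3000<0$. This proves the first assertion, and shows that $0\leq E\leq100$.

Next, $\varphi'\geq E'+2/3$. Over a time $T_0$ the angle therefore increases by at least $120-100>2\pi+2$. So it crosses each of the arcs $|\varphi-\pi|\leq1$ and $|\varphi|\leq1$, modulo $2\pi$, from end to end. Each crossing contains an interval of length $2/500$ spent inside the arc. On these arcs $|y_1-1/10|\geq(2/100)\cos1>1/100$, with the required signs.\qed

\subsection{Proof of Lemma \ref{L2}}
Use the linear coordinates $(c^j,(c^k-c^j)_{k\neq j},x)$. The Hessian of $\sum_{k\neq j}\langle r(c^j),c^k-c^j\rangle+f_j(c^j,x)$ is bounded on $\mathcal Q$, and its $x$-block is $2\eta I$. If $\nu\leq1/M$, the other terms of $G_j$ add at least $MI$ to the complementary block and nothing elsewhere. By the Schur complement, we can fix $M\geq1$ so that every $G_j$ is strictly convex on $\mathcal Q$ for all $\Lambda$ and all $\nu\leq1/M$.

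On $\cT_j$ we have $\|c^k-c^j\|/\nu\leq2r_0$. So $G_j-\Lambda(c^j_1+c^j_2-1/20)$ and its gradient are bounded on $\cT_j$, independently of $\Lambda$ and $\nu$. For $p\in\cT_j$ and $p'=(\tilde c,\tilde x)\in\cT$ it follows that
\[
\frac{\partial G_j}{\partial c^j_b}=\Lambda+\mathcal O(1),\qquad\zeta^\sigma(p)=-\frac\Lambda{20}+\mathcal O(1),\qquad\Pi(p,p')=\Lambda\Big(\tilde c^j_1+\tilde c^j_2-\frac1{20}\Big)+\mathcal O(1).
\]
Since $\tilde c^j_1+\tilde c^j_2\geq1/10$, a large $\Lambda$ gives (i) and $\Pi\geq1$.

With $M$ and $\Lambda$ fixed, on $\cT_j$ we have $G_j-G_k=f_j(c^j,x)-f_k(c^j,x)+\mathcal O(\nu)$. By \eqref{margin}, $G_j>G_k$ on $\cT_j$ for $k\neq j$ once $\nu$ is small. For distinct points $p\in\cT_k$ and $p'\in\cT_j$, with $k=j$ allowed, strict convexity now gives
\[
\Pi(p,p')=G_k(p)+\langle\nabla G_k(p),p'-p\rangle<G_k(p')\leq G_j(p')=\Pi(p',p').\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{L3}}
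Let $\mathcal C_j$ be the set of points $p$ such that
\[
\spr(c)\leq r_0\nu,\qquad|\varrho(c^k)-3/100|\leq3/200\ \text{ for all }k,\qquad z\in[e^{-T_0}\tau_j/4,\ 2\tau_j]^2 .
\]
It is a compact subset of the interior of $\cT_j$. The conditions imposed on $\nu$ below involve only $r$. Once $\nu$ is fixed, choose $\eps_0$ smaller than $1/200$, $\nu/2$, $\eta\tau_1$, $e^{-T_0}\tau_1/4$, and the maximum-norm distance from each $\mathcal C_j$ to the complement of $\cT_j$.

Initially $(c,x^i)\in\mathcal C_{j(i)}$ for all $i$. By continuity it suffices to prove the following: if $(c,x^i)\in\cT_{j(i)}$ on $[0,t_1]$ for all $i$, then $(c,x^i)\in\mathcal C_{j(i)}$ on $[0,t_1]$ for all $i$. On this interval $|(c^k_b)'|\leq2$. By Lemma \ref{L2}(i), a particle of type $k$ votes $+1$ on both coordinates of $c^k$. We also use that, at almost every time, the derivative of a maximum of finitely many Lipschitz functions equals the derivative of any function attaining it.

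\emph{Step 1: the blocks stay together.} Suppose that $\Delta=\spr(c)\geq r_0\nu$, and that $\Delta=c^k_b-c^{k'}_b$. We claim that each particle's vote on $c^k_b$ is at least its vote on $c^{k'}_b$. Let $j$ be its type.
\begin{itemize}
\item If $j=k$, its vote on $c^k_b$ is $+1$.
\item If $j=k'$, then $\partial G_j/\partial c^k_b=r_b(c^{k'})+\Delta/\nu\geq1$ by \eqref{derivs}, so this vote is again $+1$.
\item Otherwise $\partial G_j/\partial c^k_b-\partial G_j/\partial c^{k'}_b=\Delta/\nu>2\eps_0$. So the first derivative exceeds $\eps_0$ or the second is below $-\eps_0$.
\end{itemize}
This proves the claim. Hence $\Delta'\leq-\Delta+2\eps_0<0$, and $\spr(c)\leq r_0\nu$ on $[0,t_1]$.

\emph{Step 2: the clock runs.} Fix a Lipschitz function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,-1/100]$ and to $1$ on $[1/100,\infty)$. Define a curve $y$ by
\[
y_b=\chi\big(r_b(c^1)\big)\max_kc^k_b+\big(1-\chi(r_b(c^1))\big)\min_kc^k_b .
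\]
By Step 1, $|y-c^k|\leq2r_0\nu$ for all $k$, and $|y_b'|\leq2+\mathcal O(\nu)$. Take $\nu$ so small that
\[
|y_b'|\leq3,\qquad|y-c^k|\leq1/200,\qquad\|r(y)-r(c^k)\|<1/100\quad\text{for all }k .
\]

Suppose that $r_b(y)\geq1/50$. Then $r_b(c^j)>1/100$ for all $j$, and $y_b=\max_kc^k_b$ near the present time. Let $k$ attain the maximum. By \eqref{derivs}, every particle votes $+1$ on $c^k_b$. Thus $y_b'\leq-1+\eps_0\leq-1/25$.

Suppose that $r_b(y)\leq-1/50$. Then $r_b(c^j)<-1/100$ for all $j$, and $y_b=\min_kc^k_b$ near the present time. Let $k$ attain the minimum. By \eqref{derivs}, every particle of type other than $k$ votes $-1$ on $c^k_b$. Thus, by \eqref{minority},
\[
y_b'\geq-c^k_b+(1-m_k)-m_k-\eps_0\geq-\frac3{20}+\frac15-\eps_0\geq\frac1{25}.
\]

Also $|\varrho(y(0))-3/100|\leq2\eps_0\leq1/100$, so Lemma \ref{L1} applies to $y$. It gives $|\varrho(c^k)-3/100|\leq3/200$ for all $k$. It also shows that, for $b=1,2$, every subinterval of length $T_0$ contains an interval of length $1/250$ on which $\alpha_b(c^k)=0$ for all $k$.

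\emph{Step 3: the types persist.} Fix a particle of type $j$ and a coordinate $b$. Let $s$ be its vote on $x_b$, so that $|z_b'+z_b-1+s|\leq\eps_0$. In particular $z_b'\geq-z_b-\eps_0$.

If $z_b\geq2\tau_j$, then $s=1$ by \eqref{derivs}, and $z_b'\leq-z_b+\eps_0<0$. Hence $z_b\leq2\tau_j$ on $[0,t_1]$.

If $\alpha_b(c^j)=0$ and $z_b\leq\tau_j/2$, then $s=-1$ by \eqref{derivs}, and $z_b'\geq1$. Since $z_b\geq0$ and $\tau_j<1/250$, we have $z_b\geq\tau_j/2$ at the end of each interval supplied by Step 2 for this $b$. The same holds at time $0$. So every $t\in[0,t_1]$ comes at most $T_0$ after a time at which $z_b\geq\tau_j/2$. Integrating $z_b'\geq-z_b-\eps_0$ gives
\[
z_b(t)\geq e^{-T_0}\tau_j/2-\eps_0\geq e^{-T_0}\tau_j/4 .
\]
All the conditions that define $\mathcal C_j$ therefore hold on $[0,t_1]$.\qed

\subsection{Proofs of Lemma \ref{L4} and Proposition \ref{P1}}\label{app:global}
\begin{proof}[Proof of Lemma \ref{L4}]
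The map $\zeta$ is continuous on the compact set $\cT$. Choose $\rho>0$ so that $\|\zeta(p')-\zeta(p)\|\leq\eps/2$ whenever $|p'-p|<\rho$. By Lemma \ref{L2}(ii) and compactness, there is $\gamma_0\in(0,1/2)$ such that $\Pi(p',p)\leq(1-2\gamma_0)\Pi(p,p)$ whenever $|p'-p|\geq\rho$. Choose a finite net $p_1,\dots,p_J$ of $\cT$ so fine that $\max_\iota\Pi(p_\iota,p)\geq(1-\gamma_0)\Pi(p,p)$ for all $p\in\cT$.

For $p\in\cT$ we have $\Gamma(1,p)\geq\max_\iota\Pi(p_\iota,p)\geq1$, and
\[
\nabla\Gamma(1,p)=\sum_\iota\omega_\iota\,\zeta(p_\iota),\qquad\omega_\iota=\big(\Pi(p_\iota,p)/\Gamma(1,p)\big)^{q-1}.
\]
Since $\sum_\iota\omega_\iota^{q/(q-1)}=1$, H\"older's inequality gives $1\leq\sum_\iota\omega_\iota\leq J^{1/q}$. If $|p_\iota-p|\geq\rho$, then $\omega_\iota\leq((1-2\gamma_0)/(1-\gamma_0))^{q-1}$. Hence $\|\nabla\Gamma(1,p)-\zeta(p)\|\leq\eps/2+o(1)$ as $q\to\infty$, uniformly in $p\in\cT$.
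\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
The function $\Gamma$ is the $q$-norm of a vector of non-negative convex functions. So $\Gamma$ and $g_\ell$ are convex, and A2 holds with $\mu=1$.

The function $\psi(y)=(\sum_\iota|y_\iota|^q)^{(\ell+2)/q}$ on $\R^J$ is homogeneous of degree $\ell+2$ and twice continuously differentiable away from the origin. Hence
\[
|\nabla\psi(y)-\nabla\psi(y')|\leq C(|y|^\ell+|y'|^\ell)|y-y'|.
\]
Since $\partial_\iota\psi$ vanishes where $y_\iota=0$, the function $y\mapsto\psi(y_+)$ is continuously differentiable, with gradient $\nabla\psi(y_+)$. This gradient obeys the same estimate. Composing with a linear map gives A1.

At every point, $\nabla g_\ell$ is a non-negative linear combination of the vectors $\zeta(p_\iota)$. Put $C_0=\max_\cT\|\zeta\|\geq1$. By Lemma \ref{L2}(i), $\|\nabla g_\ell\|\leq-C_0\,\partial_\sigma g_\ell$ everywhere. As $S$ is increasing and concave on $[0,\infty)$,
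\[
\|S(K_\lambda\nabla g_\ell)\|\leq C_0\,S(-K_\lambda\partial_\sigma g_\ell).
\]
Summing over the particles in \eqref{votes} gives $\|u\|\leq C_0Nu^\sigma$.
\end{proof}
\end{document}
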